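\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Beep-And-Probe: Trading Messages for Approximation\\ in Distributed Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed \textsc{SetCover} with $n$ elements, $m$ sets, and a known bound $\Delta$ on the degrees of the incidence graph. In the $KT_0$ model, G\"otte, Kolb, Scheideler, and Werthmann obtained expected ratio $O(\log\Delta)$ in $O(\log^2\Delta)$ rounds with $\tilde O((n+m)\sqrt\Delta)$ messages. For every $\log\Delta\le\alpha\le\Delta$, we obtain expected ratio $O(\alpha)$ in the same time with $O((n+m)\sqrt{\Delta/\alpha}+m\log^2\Delta)$ expected messages. For $m=n\ge2\Delta$ and $\alpha\le\Delta/\log^4\Delta$, we prove that this is asymptotically optimal. Given identifiers, a bound on the network size, polynomially many rounds, and unbounded local computation, we reach ratio $2+\eps$ with $\tilde O((n+m)\sqrt\Delta)$ messages. The constant $2$ is sharp: for $m=n\ge 2\Delta$, every constant ratio below $2$ needs $\Omega(n\Delta)$ messages. In the \textsc{Beeping} model with simultaneous wake-up, we obtain expected ratio $O(k\Delta^{1/k})$ in $O(k^2)$ slots. The previous bound was $O(\Delta^{3/k}\log^2\Delta)$ in $O(k^3)$ slots.
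\end{abstract}

\section{Introduction}

An instance of \textsc{SetCover} consists of a universe $\mathcal U$ of $n$ elements and a family $\mathcal S$ of $m$ subsets. The task is to find a smallest subfamily whose union is $\mathcal U$. The special case \textsc{DominatingSet}, in which the sets are the closed neighborhoods of a graph, models the choice of coordinators in a wireless network.

In the distributed version, all sets and elements are processors, and a set is linked to each of its elements. Let $\Delta$ bound the degrees of this \emph{problem graph}. An $O(\log\Delta)$-approximation can be found in polylogarithmic time \cite{JRS02,GMRV20}, but the standard algorithms communicate over every link. G\"otte, Kolb, Scheideler, and Werthmann \cite{GKSW21} showed that much less communication suffices. In the $KT_0$ model, where nodes initially know nothing about their neighbors, they achieve expected ratio $O(\log\Delta)$ in $O(\log^2\Delta)$ rounds with $\tilde O((n+m)\sqrt\Delta)$ messages. Their lower bound applies only to constant ratios. Thus it does not apply to their algorithm, and their algorithm does not match it. This raises the first question.
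\[
(Q.1)\quad\textit{How many messages does an $\alpha$-approximation need, as a function of $\alpha$?}
\]
The same paper treats the \textsc{Beeping} model \cite{CK10}, in which a listener only learns whether some neighbor is transmitting. It obtains expected ratio $O(\Delta^{3/k}\log^2\Delta)$ in $O(k^3)$ slots. In \textsc{Congest}, where nodes can count their uncovered neighbors, $O(k^2)$ rounds give ratio $O(k\Delta^{2/k})$ \cite{JPP26}. This raises the second question.
\[
(Q.2)\quad\textit{Can beeps alone achieve this \textsc{Congest} trade-off?}
\]

Table~\ref{tab} gives our answer to $(Q.1)$. At ratio $O(\log\Delta)$ we keep the running time of \cite{GKSW21} and send $O((n+m)\sqrt{\Delta/\log\Delta})$ messages in expectation, which is optimal for $m=n\ge2\Delta$. At ratio $\Delta^{\Omega(1)}$ we save a polynomial factor. If we instead keep the message budget of \cite{GKSW21} and allow identifiers, polynomially many rounds, and unbounded local computation, the ratio drops from $O(\log\Delta)$ to $2+\eps$. No constant below $2$ is possible within that budget.

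\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Expected ratio $\alpha$ & Expected messages & Rounds of algorithm & Upper bound\\
\midrule
constant in $(1,2)$ & $\tilde\Theta(n\Delta)$ & polynomial & Lemma~\ref{lem:cluster}\\
$2+\eps\le\alpha\le c\log\Delta$ & $\tilde\Theta(n\sqrt\Delta)$ & polynomial & Theorem~\ref{thm:two}\\
$c\log\Delta\le\alpha\le\Delta/\log^4\Delta$ & $\Theta(n\sqrt{\Delta/\alpha})$ & $O(\log^2\Delta)$ & Theorem~\ref{thm:fast}\\
\bottomrule
\end{tabular}
\caption{Message complexity in $KT_0$ for at most $n$ elements and $n$ sets, where $n\ge2\Delta$ and $\Delta$ is large. Here $c$ is a sufficiently large constant and $\eps>0$ is any constant. The first two upper bounds use identifiers, a size bound, and unbounded local computation. All lower bounds follow from Theorem~\ref{thm:lower} and hold for any number of rounds.}
\label{tab}
\end{table}

The answer to $(Q.2)$ is yes. With simultaneous wake-up and known $\Delta$, as in \cite{GKSW21}, we achieve expected ratio $O(k\Delta^{1/k})$ in $O(k^2)$ slots (Theorem~\ref{thm:beep}). In particular, ratio $O(\log\Delta)$ takes $O(\log^2\Delta)$ slots.

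Our main tool is a sparsification step called \textsc{Probe}. Uncovered elements recruit a few random sets, and these sets do not announce that they have joined. Each element then searches its neighborhood for a recruited set. Single searches can be long, but a convexity argument bounds their total length on every instance. For the \textsc{Beeping} result, a set never estimates how many uncovered elements it has. It just adjusts its probability of joining after each single-slot test.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:beep} presents the \textsc{Beeping} algorithm. Section~\ref{sec:kt} builds on it to obtain the $KT_0$ algorithms and then proves the lower bounds.

\subsection{Related Work}

Apart from \cite{GKSW21}, the closest work is by Dufoulon et al.\ \cite{DPPPR24}. For \textsc{DominatingSet} on $n$ nodes, they show that ratio $5/4-\eps$ requires $\Omega(n^2)$ messages and that $\tilde O(n^2/\eps)$ messages suffice for ratio $1+\eps$. We raise $5/4$ to $2$ and show that it cannot be raised further.

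In the centralized adjacency-list model, Indyk et al.\ \cite{IMRVY18} give sublinear algorithms, including constant-factor approximations with unbounded computation. They prove that ratios below $3/2$ need $\tilde\Omega(mn)$ queries. For small optimum $k$ and $\alpha\le\log n$, they prove a bound of $\tilde\Omega(m(n/k)^{1/(2\alpha)})$, which is only near-linear at logarithmic ratios. They also show that verifying a given cover of size $k$ takes $\Omega(nk)$ queries. Our bound for large ratios exploits the same obstacle, but applies to finding any good cover. Both of our lower bounds use the classical technique of crossing unused edges; see, e.g., \cite{AGPV90,DPPPR24}.

Element sampling and set sampling come from streaming algorithms \cite{DIMV14,HIMV16}. Assadi \cite{Assadi17} obtains ratio $\alpha+\eps$ for integers $\alpha$ in that setting. Our $(2+\eps)$-approximation follows the same pattern of covering a sample and then the remainder. These algorithms, and those of \cite{IMRVY18}, have a central processor that guesses the optimum. \textsc{Probe} is a local replacement for set sampling that needs neither. Solving low-diameter clusters exactly is also a known technique \cite{GKM17,CL23,DPPPR24}, which we implement with the random shifts of Miller et al.\ \cite{MPVX15}.

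Trade-offs with $O(k^2)$ rounds go back to Kuhn and Wattenhofer \cite{KW03}. The combination of falling thresholds and geometrically rising joining probabilities is used by Grunau et al.\ \cite{GMRV20} and, in the form of geometric waiting times, in \cite{GKSW21}. Ji, Pai, and Pemmaraju \cite{JPP26} generalize it and reduce the number of awake rounds in \textsc{Congest} to $O(\log\Delta)$, a measure that we do not optimize. Feedback-driven probabilities were used for independent sets in beeping networks \cite{SJX13}. Multiplicative updates triggered by random uncovered elements appear in random-order online \textsc{SetCover} \cite{GKL21}.

\section{Preliminaries}\label{sec:prelim}

The problem graph $G=(\mathcal S\cup\mathcal U,E)$ has no isolated nodes, and all its degrees are at most $\Delta\ge2$. It need not be connected, and different nodes may represent equal sets. We write $d_e$ for the degree of an element $e$ and $\log$ for the binary logarithm. Fix a minimum cover $\mathcal C^*$ and let $\OPT=|\mathcal C^*|$. At any time, the \emph{span} $r(s)$ of a set $s$ is its number of uncovered elements. If $U$ is the set of uncovered elements, then
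\begin{equation}\label{eq:basic}
|U|\le\sum_{s\in\mathcal C^*}r(s)\qquad\text{and}\qquad m\le n\Delta\le\Delta^2\,\OPT.
\end{equation}
An algorithm has \emph{expected ratio} $\alpha$ if it always outputs a cover and the expected size of this cover is at most $\alpha\,\OPT$.

We let $N\ge\max\{n+m,\Delta\}$ be a bound that is polynomial in $n+m$. The notation $\tilde O$ hides powers of $\log N$, and \emph{w.h.p.}\ means with probability $1-N^{-c}$ for any desired constant $c$. By the Chernoff bound, a sum $X$ of independent indicators satisfies $X\le2\E[X]+O(\log N)$ w.h.p. We also use the following classical inequality.

\begin{lemma}[Maclaurin's inequality]\label{lem:mac}
Let $a_1,\dots,a_d\ge0$ have mean $\bar a$, and let $J$ be a uniformly random $j$-element subset of $\{1,\dots,d\}$. Then $\E[\prod_{i\in J}a_i]\le\bar a^{\,j}$.
\end{lemma}

\section{A Faster \textsc{SetCover}-Algorithm for the \textsc{Beeping}-Model}\label{sec:beep}

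We use the same model as \cite{GKSW21}.
\begin{enumerate}
\item The network is $G$. Nodes are anonymous, have private random bits, and know $\Delta$.
\item Time is divided into slots, and in each slot a node either beeps or listens. A listener learns only whether at least one neighbor beeped.
\item All nodes start simultaneously.
\end{enumerate}

\begin{theorem}\label{thm:beep}
For every integer $k\ge1$ known to all nodes, \textsc{SetCover} can be solved in this model in $O(k^2)$ slots with expected ratio $O(k\Delta^{1/k})$. The expected total number of beeps is $O(k^2\Delta^{1/k}\,\OPT)$.
\end{theorem}

The algorithm has a parameter $\beta\ge2$. Let $K=\lceil\log_\beta\Delta\rceil$. There are $K+1$ \emph{phases}, with \emph{thresholds} $\tau=\beta^K,\beta^{K-1},\dots,1$. A phase has $5K$ \emph{steps} of two slots each. Every set $s$ maintains a joining probability $x_s$, which tends to rise while $r(s)$ is well above $\tau$ and to fall while $r(s)$ is well below $\tau$. Algorithm~\ref{alg:beep} gives the details.

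\begin{algorithm}[ht]
\caption{\textsc{SetCover} with single-slot tests}\label{alg:beep}
\begin{algorithmic}
\For{$\tau=\beta^K,\beta^{K-1},\dots,1$}\Comment{$K+1$ phases}
\State Every set $s$ resets $x_s\gets\beta^{-3K}$.
\For{$j=1,\dots,5K$}\Comment{$5K$ steps}
\State \textbf{Slot 1.} Every uncovered element beeps with probability $1/\tau$.
\State \quad Every set $s$ that hears a beep updates $x_s\gets\min\{1,\beta x_s\}$.
\State \quad Every other set $s$ updates $x_s\gets x_s/2$.
\State \textbf{Slot 2.} With probability $x_s$, a set $s$ outside the solution joins it and beeps.
\State \quad Every element that hears a beep is now covered.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Within a phase, $r_j(s)$ denotes the span of $s$ at the start of step $j$, and $x_j(s)$ denotes the value of $x_s$ after slot~1 of step $j$. We put $x_0(s)=\beta^{-3K}\le\Delta^{-3}$. We first show that spans fall with the threshold.

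\begin{lemma}\label{lem:span}
Consider a set $s$ and a phase with threshold $\tau$.
\begin{enumerate}
\item Whatever the state at the start of the phase, $\E[r(s)]\le3\beta\tau$ at its end. If $\tau=1$, then $r(s)=0$ at its end with certainty.
\item At all times during the phase, $\E[r(s)]\le3\beta^2\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a step \emph{silent} if $s$ hears no beep in slot~1. If at most $K$ steps are silent, then $x_s$ reaches $1$ during the phase, because $\beta^{-3K}\beta^{4K}2^{-K}\ge1$. In that case $s$ is in the solution at the end. For $\tau=1$, no step is silent while $r(s)>0$, so the final span is $0$.

For general $\tau$, call step $j$ \emph{unlucky} if it is silent and $r_j(s)\ge2\beta\tau$. Given any history, a step is unlucky with probability at most $(1-1/\tau)^{2\beta\tau}\le\exp(-2\beta)$. Spans never grow, so a final span of at least $2\beta\tau$ requires more than $K$ unlucky steps. This has probability at most
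\[
\binom{5K}{K}\exp(-2\beta K)\le\bigl(14\exp(-2\beta)\bigr)^K\le\beta^{-K}\le\frac1\Delta ,
\]
where we used $\beta\ge2$. The expected final span is therefore at most $2\beta\tau+1\le3\beta\tau$.

The second statement follows by applying the first to the preceding phase, whose threshold is $\beta\tau$. In the first phase it holds because $r(s)\le\Delta\le\tau$.
\end{proof}

Next we bound the number of sets that join. A set may join when its span has already become small. We charge these cases to steps in which its span was large.

\begin{lemma}\label{lem:cost}
Condition on the state at the start of a phase with threshold $\tau$, and let $U$ be the set of uncovered elements at that time. The expected number of sets that join in this phase is at most $32\beta^2|U|/\tau+3m/\Delta^3$.
\end{lemma}
\begin{proof}
Call step $j$ \emph{heavy} for $s$ if $r_j(s)\ge\tau/(4\beta)$, and \emph{light} otherwise. This is determined before the step begins. Define
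\[
H_s=\E\Bigl[\sum_{j\text{ heavy for }s}x_j(s)\Bigr],\qquad
L_s=\E\Bigl[\sum_{j\text{ light for }s}x_j(s)\Bigr].
\]
The expected number of joining sets is at most $\sum_s(H_s+L_s)$.

\emph{Light steps.} In a light step, $s$ hears a beep with probability at most $r_j(s)/\tau<1/(4\beta)$. The conditional expectation of $x_j(s)$ is then at most $(\frac14+\frac12)x_{j-1}(s)$. Summing over $j$ gives $L_s\le\frac34(x_0(s)+H_s+L_s)$, and hence
\begin{equation}\label{eq:light}
H_s+L_s\le4H_s+3\Delta^{-3}.
\end{equation}

\emph{Heavy steps.} For $e\in U$, let $X_j(e)=\sum_{s\ni e}x_j(s)$, and let $I_j(e)$ indicate that $e$ is uncovered at the start of step $j$. Then
\begin{equation}\label{eq:heavy}
\sum_sH_s\le\frac{4\beta}{\tau}\,\E\Bigl[\sum_j\sum_sr_j(s)x_j(s)\Bigr]
=\frac{4\beta}{\tau}\sum_{e\in U}\E\Bigl[\sum_jI_j(e)X_j(e)\Bigr].
\end{equation}
Fix $e$ and omit it from the notation. We always have $X_1\le\beta$ and $X_{j+1}\le\beta X_j$. Condition on a history up to the end of slot~1 of step $j$ in which $I_j=1$. The element stays uncovered with probability $\pi=\prod_{s\ni e}(1-x_j(s))\le\exp(-X_j)$. For $\pi>0$ we get $\pi X_j\le\pi\ln(1/\pi)\le1-\pi$, and $\pi X_j\le 1-\pi$ also holds for $\pi=0$. Thus $\E[I_{j+1}X_j]\le\E[I_j-I_{j+1}]$, and
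\[
\E\Bigl[\sum_{j=1}^{5K}I_jX_j\Bigr]\le\beta+\beta\sum_{j=1}^{5K-1}\E[I_j-I_{j+1}]\le2\beta .
\]
By \eqref{eq:heavy}, $\sum_sH_s\le8\beta^2|U|/\tau$. Together with \eqref{eq:light}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beep}]
By Lemma~\ref{lem:span}, the output is always a cover. By the same lemma and \eqref{eq:basic}, $\E[|U|]\le3\beta^2\tau\,\OPT$ throughout the phase with threshold $\tau$. Lemma~\ref{lem:cost} and \eqref{eq:basic} then show that the expected number of sets joining in any one phase is at most
\begin{equation}\label{eq:phase}
96\beta^4\,\OPT+3m/\Delta^3\le100\beta^4\,\OPT .
\end{equation}
Choose $\beta=\max\{2,\Delta^{1/(4k)}\}$. Then $K\le4k$ and $\beta^4\le16\Delta^{1/k}$. The algorithm takes $10K(K+1)=O(k^2)$ slots and has expected ratio $100(K+1)\beta^4=O(k\Delta^{1/k})$. In each step, at most $3\beta^2\,\OPT$ elements beep in expectation, and a set beeps only when it joins. This gives the bound on beeps.
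\end{proof}

\subsection{Extension to \textsc{DominatingSet}}\label{sec:ds}

Let each node of a graph act both as an element and as the set given by its closed neighborhood, and let $\Delta$ bound the sizes of these neighborhoods. In each slot, a node needs to know whether some node of its closed neighborhood beeps. If it beeps itself, the answer is yes. Otherwise it learns the answer by listening. Hence Algorithm~\ref{alg:beep} is simulated exactly, and Theorem~\ref{thm:beep} holds for \textsc{DominatingSet}.

\section{Low-Message $KT_0$ Algorithms}\label{sec:kt}

The $KT_0$-\textsc{Congest} model is defined as follows.
\begin{enumerate}
\item The network is $G$. A node knows $\Delta$ and addresses its edges by port numbers. It does not know which node lies behind a port.
\item In each synchronous round, a node may send a message of $O(\log N)$ bits through each port. Every message is counted separately.
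\item All nodes start simultaneously. At the end, each set must know whether it is in the solution.
\end{enumerate}
We prove two upper bounds. The first needs neither identifiers nor knowledge of $N$.

\begin{theorem}\label{thm:fast}
Let $\log\Delta\le\alpha\le\Delta$ be known to all nodes. There is a $KT_0$-\textsc{Congest} algorithm for \textsc{SetCover} that takes $O(\log^2\Delta)$ rounds, has expected ratio $O(\alpha)$, and in expectation sends
\[
O\bigl((n+m)\sqrt{\Delta/\alpha}+m\log^2\Delta\bigr)
\]
messages of $O(1)$ bits. If the nodes know $n/m$ up to a constant factor, the bound improves to $O(\sqrt{nm\Delta/\alpha}+n+m\log^2\Delta)$.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $\eps\in(0,1]$ be a constant. Suppose that the nodes know $N$, have unique $O(\log N)$-bit identifiers, and may perform unbounded local computation. There is a $KT_0$-\textsc{Congest} algorithm for \textsc{SetCover} that takes $O(N^2)$ rounds, has expected ratio $2+\eps$, and sends $O((n+m)\sqrt\Delta\log^3N)$ messages w.h.p. With messages of unbounded size, $O(\log N)$ rounds suffice.
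\end{theorem}

Both algorithms use the following procedure $\textsc{Probe}(\lambda)$, where $\lambda\ge1$. It starts from a partial solution in which every element knows whether it is covered. Let $U$ be the set of uncovered elements.
\begin{enumerate}
\item \emph{Recruit.} Each $e\in U$ sends a message through each of its ports independently with probability $1/(\lambda d_e)$. A set that receives a message is \emph{recruited}. It joins the solution without announcing this.
\item \emph{Search.} Each $e\in U$ orders its ports uniformly at random. In iteration $i=0,\dots,\lceil\log\Delta\rceil$, it asks the next $2^i$ sets in this order, or all remaining ones if there are fewer, whether they were recruited. After a positive reply, it is covered and stops.
\item \emph{Register.} Each element that is still uncovered informs all of its sets. We call the edges used for this \emph{residual}.
\end{enumerate}
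Afterwards, every element again knows whether it is covered, and every set knows which ports lead to uncovered elements.

\begin{lemma}\label{lem:probe}
For every initial state, $\textsc{Probe}(\lambda)$ takes $O(\log\Delta)$ rounds and adds at most $|U|/\lambda$ sets in expectation. The number of messages, and hence of residual edges, is $O(n+\lambda m)$ in expectation and $O((n+\lambda m)\log N)$ w.h.p.
\end{lemma}
\begin{proof}
The time bound is clear. The first step sends $|U|/\lambda$ messages in expectation, which also bounds the expected number of recruited sets. It sends $O(n+\log N)$ messages w.h.p.

Let $w_s=\sum_{e\in s\cap U}1/d_e$, and let $p_s$ be the probability that $s$ is recruited. Different sets are recruited independently, since these events depend on disjoint sets of edges. We have $p_s\ge1-\exp(-w_s/\lambda)$. As $1-\exp(-y)\ge y/(1+y)$ for $y\ge0$, it follows that $1/p_s\le1+\lambda/w_s$ whenever $w_s>0$.

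For $e\in U$, let $\bar p_e=\frac1{d_e}\sum_{s\ni e}p_s$. By convexity of $y\mapsto1/y$,
\begin{equation}\label{eq:convex}
\sum_{e\in U}\frac1{\bar p_e}
\le\sum_{e\in U}\frac1{d_e}\sum_{s\ni e}\Bigl(1+\frac\lambda{w_s}\Bigr)
=|U|+\lambda\sum_{s:\,w_s>0}\frac1{w_s}\sum_{e\in s\cap U}\frac1{d_e}
\le n+\lambda m .
\end{equation}
Let $Z_e$ be the position of the first recruited set in the order of $e$, with $Z_e=d_e$ if there is none. Element $e$ asks in iteration $i$ only if $Z_e\ge2^i$, so it asks fewer than $2Z_e$ sets in total. It registers only if $Z_e=d_e$. Including replies, it thus causes at most $5Z_e$ messages in the last two steps.

Independence and Lemma~\ref{lem:mac}, applied to the numbers $1-p_s$ for $s\ni e$, give $\pr[Z_e>j]\le(1-\bar p_e)^j$ for all integers $j\ge0$. Therefore $\E[Z_e]\le1/\bar p_e$. By a union bound, we also have $Z_e=O(\log N)/\bar p_e$ for all $e\in U$ w.h.p. Both message bounds now follow from \eqref{eq:convex}.
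\end{proof}

The algorithm of \cite{GKSW21} has two stages. Joining sets first notify all their elements, and later only those that were uncovered after the first stage. We keep this division and insert \textsc{Probe} between the two stages. This allows the first stage to end at a higher threshold.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $\lambda\ge1$. We run Algorithm~\ref{alg:beep} with $\beta=2$, replacing a beep by a message to all neighbors, in three stages.
\begin{enumerate}
\item Run the phases with $\tau\ge\alpha\lambda$, if there are any.
\item Run $\textsc{Probe}(\lambda)$.
\item Run the remaining phases, but let a joining set send only over its residual edges.
\end{enumerate}
This takes $O(\log^2\Delta)$ rounds. The messages omitted in the third stage would go to covered elements, so omitting them has no effect. Since \textsc{Probe} only lowers spans, Lemmas~\ref{lem:span} and~\ref{lem:cost} and the bound \eqref{eq:phase} remain valid. In particular, the output is always a cover.

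\emph{Ratio.} By \eqref{eq:phase}, the phases add $O(\log\Delta)\,\OPT$ sets in expectation. After the first stage, every set satisfies $\E[r(s)]\le12\alpha\lambda$. Indeed, if the stage is empty, then $\Delta<\alpha\lambda$. Otherwise its last threshold is below $2\alpha\lambda$, and Lemma~\ref{lem:span} applies. By \eqref{eq:basic} and Lemma~\ref{lem:probe}, the second stage adds at most $12\alpha\,\OPT$ sets in expectation. The expected ratio is thus $O(\alpha)$.

\emph{Messages.} In slot~1 of a step with threshold $\tau$, the expected number of messages is $\sum_s\E[r(s)]/\tau\le12m$ by Lemma~\ref{lem:span}. Over all steps, this is $O(m\log^2\Delta)$. By Lemma~\ref{lem:cost}, the expected number of messages from joining sets in the first stage is at most
\[
\Delta\sum_{\tau\ge\alpha\lambda}\Bigl(\frac{128n}{\tau}+\frac{3m}{\Delta^3}\Bigr)=O\Bigl(\frac{n\Delta}{\alpha\lambda}+m\Bigr).
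\]
In the third stage, joining sets send at most one message per residual edge. By Lemma~\ref{lem:probe}, these messages and those of the second stage number $O(n+\lambda m)$ in expectation. The total is
\[
O\Bigl(\frac{n\Delta}{\alpha\lambda}+\lambda m+n+m\log^2\Delta\Bigr).
\]
Take $\lambda=\sqrt{\Delta/\alpha}$ for the first bound. For the second, take $\lambda\ge1$ within a constant factor of $\max\{1,\sqrt{n\Delta/(m\alpha)}\}$.
\end{proof}

\subsection{Approximation Ratio $2+\eps$}

We show how to reduce the messages of an arbitrary algorithm while roughly doubling its ratio. The \emph{subinstance} given by a subset of the elements consists of these elements, all their edges, and the sets incident to these edges. Its optimum is at most $\OPT$. We keep the bounds $\Delta$ and $N$ when running an algorithm on it.

\begin{lemma}\label{lem:reduce}
Let $\mathcal A$ be an algorithm that, on every subinstance with edge set $E'$, takes at most $T$ rounds, has expected ratio $\rho$, sends at most $\mu|E'|$ messages, and tells each element a port that leads to a set of the solution. Assume that $T$ is known and $\mu\ge1$. Then for all $0<p\le1$ and $\lambda\ge1$, there is an algorithm that takes $2T+O(\log\Delta)$ rounds, has expected ratio
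\[
2\rho+\frac{6\rho\ln N}{p\lambda},
\]
and sends $O\bigl(\mu\,(np\Delta+(n+\lambda m)\log N)\bigr)$ messages w.h.p.
\end{lemma}
\begin{proof}
The algorithm has four steps.
\begin{enumerate}
\item Each element enters a sample $Q$ independently with probability $p$ and, if it does, informs all its sets. Run $\mathcal A$ on the subinstance given by $Q$.
\item Each element of $Q$ selects one set that covers it in the output of $\mathcal A$. Only the selected sets join the solution, and they notify all their elements. Call this family $\mathcal C$.
\item Run $\textsc{Probe}(\lambda)$.
\item Run $\mathcal A$ on the subinstance of the uncovered elements, and add its output.
\end{enumerate}
The result is a cover, and the time bound is clear.

\emph{Messages.} W.h.p., $|\mathcal C|\le|Q|\le2np+O(\log N)$. All degrees are at most $\min\{\Delta,n+m\}$, so the first two steps send $O(\mu(np\Delta+(n+m)\log N))$ messages. The edges of the last subinstance are the residual edges. Hence Lemma~\ref{lem:probe} bounds the last two steps.

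\emph{Ratio.} We use the standard argument for element sampling \cite{DIMV14}. Consider a fixed family of $j\ge0$ sets that leaves more than $2(j+1)\ln N/p$ elements uncovered. It covers $Q$ with probability at most $N^{-2(j+1)}$. So the probability that any such family covers $Q$ is at most $\sum_{j\ge0}m^jN^{-2(j+1)}\le2N^{-2}$. The family $\mathcal C$ covers $Q$ and satisfies $\E[|\mathcal C|]\le\rho\,\OPT$. The set $U$ of elements that it leaves uncovered therefore satisfies
\[
\E[|U|]\le\frac{2(\rho\,\OPT+1)\ln N}{p}+\frac{2n}{N^2}\le\frac{6\rho\,\OPT\ln N}{p}.
\]
In expectation, the third step adds at most $\E[|U|]/\lambda$ sets, and the fourth at most $\rho\,\OPT$.
\end{proof}

A first consequence is a high-probability version of Theorem~\ref{thm:fast}, at the price of logarithmic factors.

\begin{corollary}
Let $\log\Delta\le\alpha\le\Delta$, and let the nodes know $\alpha$ and $N$. Then expected ratio $O(\alpha)$ is achievable in $O(\log^2\Delta)$ rounds with $\tilde O((n+m)\sqrt{\Delta/\alpha})$ messages w.h.p.
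\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:reduce} to Algorithm~\ref{alg:beep} with $\beta=2$, for which $\rho=O(\log\Delta)$ and $T,\mu=O(\log^2\Delta)$. Use $p=1/\sqrt{\alpha\Delta}$ and $\lambda=\sqrt{\Delta/\alpha}\,\log\Delta\log N$.
\end{proof}

For Theorem~\ref{thm:two} we need a subroutine with $\rho$ close to $1$. The next lemma combines known ideas \cite{MPVX15,CL23,DPPPR24}. We include a proof because we need its message bound in terms of the number of edges.

\begin{lemma}\label{lem:cluster}
Under the assumptions of Theorem~\ref{thm:two}, there is an algorithm with expected ratio $1+\eps$ that takes $O(N^2)$ rounds, sends $O(|E|\log N)$ messages, and tells each element a port that leads to a set of the solution. With messages of unbounded size, $O(\log N)$ rounds suffice.
\end{lemma}
\begin{proof}
Let $\eta=\eps/12$ and $R=\lceil\eta^{-1}\ln(2N^2/\eps)\rceil$. Each node $v$ draws an integer $\delta_v\ge0$ with $\pr[\delta_v\ge j]=(1-\eta)^j$ and caps it at $R$. A node $u$ joins the cluster of the \emph{center} $v$ that maximizes $\delta_v-\mathrm{dist}(u,v)$, with ties going to the smallest identifier.

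To compute the clusters, $v$ starts a wave at time $R-\delta_v$. Each node adopts the first wave that reaches it, possibly its own, breaks ties by identifier, and forwards only that wave. This is correct because all nodes on a shortest path from $u$ to its center have the same center. It costs $O(|E|)$ messages and gives each cluster a spanning tree of depth at most $R$.

Each element now learns the identifiers of all its sets and sends its incident edges up the tree. The center computes a minimum cover of the elements in its cluster, using sets from any cluster. It returns to each element the identifier of a covering set, and the element tells that set to join. This costs $O(R|E|)$ messages. It takes $O(N^2+R)$ rounds with pipelining, or $O(R)$ rounds with unbounded messages.

Let $Y_s$ be the number of clusters that contain an element of $s$. The output has size at most $\sum_{s\in\mathcal C^*}Y_s$. We first bound $\E[Y_s]$ without the cap. For $v$ in the component of $s$, put $a_v=\delta_v-\mathrm{dist}(s,v)$ and $b_v=\max_{w\ne v}a_w$. If an element of $s$ has center $v$, then $a_v\ge b_v-2$ by the triangle inequality. The variables $\delta_v$ and $b_v$ are independent, and $\pr[\delta_v\ge j+3]\ge(1-\eta)^3\,\pr[\delta_v\ge j]$ for every integer $j$. Since the events $a_v\ge b_v+1$ are disjoint,
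\[
\E[Y_s]\le\sum_v\pr[a_v\ge b_v-2]\le(1-\eta)^{-3}\sum_v\pr[a_v\ge b_v+1]\le(1-\eta)^{-3}\le1+\frac\eps2 .
\]
The cap changes some value with probability at most $N(1-\eta)^R\le\eps/(2N)$. The output never has more than $N$ sets, so the cap adds at most $\eps/2$ to its expected size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Lemma~\ref{lem:cluster}, used with $\eps/4$, gives $\rho=1+\eps/4$ and $\mu=O(\log N)$. Apply Lemma~\ref{lem:reduce} with $p=1/\sqrt\Delta$ and $\lambda=24\sqrt\Delta\ln N/\eps$. The expected ratio is $2\rho+\rho\eps/4\le2+\eps$. The bounds on rounds and messages follow by substitution.
\end{proof}

\subsection{Lower Bounds}

Call an algorithm \emph{$\alpha$-approximate} if it has expected ratio $\alpha$, or if on every instance it outputs a cover of size at most $\alpha\,\OPT$ with probability at least $2/3$. An instance includes its port numbering. The following bounds allow any number of rounds, unbounded messages, unique identifiers, shared randomness, and exact knowledge of the numbers of elements and sets and of the maximum degree.

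\begin{theorem}\label{thm:lower}
Let $n\ge2\Delta$.
\begin{enumerate}
\item Let $\alpha\ge1$ and $150\alpha/\Delta\le m/n\le\Delta/(150\alpha)$. Every $\alpha$-approximate $KT_0$ algorithm sends $\Omega(\sqrt{nm\Delta/\alpha})$ messages in expectation on some instance with at most $n$ elements, at most $m$ sets, and degrees at most $\Delta$.
\item Let $0<\eps\le1$ and $\Delta\ge10/\eps$. Every $(2-\eps)$-approximate $KT_0$ algorithm sends $\Omega(\eps^3n\Delta)$ messages in expectation on some instance with at most $n$ elements, at most $n$ sets, and degrees at most $\Delta$.
\end{enumerate}
\end{theorem}

An edge is \emph{used} if a message travels over it. Suppose that $\{s,e\}$ and $\{s',e'\}$ are edges, while $\{s,e'\}$ and $\{s',e\}$ are not. \emph{Crossing} replaces the first pair by the second, and each of the four nodes reuses the freed port. This changes no node's initial knowledge. Fix the random bits. If no crossed edge is used in the original instance, then induction on the rounds shows that all nodes behave identically in the new one. The same holds separately for any part of the graph that is disconnected from the rest in both instances.

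We also need that a locally sparse set of edges is hard to find.

\begin{lemma}\label{lem:hide}
Let $F$ be a set of edges such that every node $v$ is incident to at most $\deg(v)/f$ of them. Number the ports of all nodes independently and uniformly at random. If an algorithm sends at most $M$ messages in expectation, then it uses at most $6M/f$ edges of $F$ in expectation.
\end{lemma}
\begin{proof}
Fix the algorithm's random bits. Process the messages by round, and within a round by sender and port. When an edge is first used, reveal its port numbers at both ends. The next message is determined by what has been revealed. Given this information, the unused ports of each node are matched uniformly to its unused edges.

Call a node \emph{saturated} once at least half of its edges are used. If an unsaturated node sends through an unused port, it hits $F$ with probability at most $2/f$. Such messages find at most $2M/f$ edges of $F$ in expectation. Every other used edge of $F$ is incident to a node that is saturated at the end. The degrees of these nodes sum to at most four times the number of used edges. They are thus incident to at most $4M/f$ edges of $F$ in expectation.
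\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
We build an instance in which a good solution covers most core elements only through edges that the algorithm never uses. Set
\[
a=\lceil72\alpha\rceil,\qquad
g=\Bigl\lfloor\sqrt{\tfrac{n\Delta}{2am}}\Bigr\rfloor,\qquad
f=\Bigl\lfloor\sqrt{\tfrac{m\Delta}{2an}}\Bigr\rfloor,\qquad
b=2\Bigl\lfloor\frac n{2\Delta}\Bigr\rfloor .
\]
The assumptions give $f,g\ge1$ and $n/(2\Delta)\le b\le n/\Delta$. Consequently, $\Delta/8\le agf\le\Delta/2$.

The graph $G$ consists of $b$ disjoint blocks. Each block contains the following.
\begin{itemize}
\item There are $agf$ \emph{core} elements, split into $af$ groups of size $g$, and $agf$ \emph{filler} elements.
\item There are $f$ \emph{planted} sets. Each contains all filler elements of the block and $a$ of the groups. Every group lies in exactly one planted set.
\item For each group, there are $f$ \emph{decoy} sets that contain exactly this group.
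\end{itemize}
A block has $2agf\le\Delta$ elements and $f+af^2\le2af^2\le m\Delta/n$ sets. The maximum degree is $ag(f+1)\le\Delta$. So $G$ respects the size limits. The planted sets form a cover, whence $\OPT\le bf$. The total number of core elements is $P=bagf\ge n/16$.

Let $F$ consist of the $P$ edges between core elements and planted sets. They make up a $1/(f+1)$ fraction of the edges at each of their endpoints, so Lemma~\ref{lem:hide} applies. Suppose that the algorithm sends at most $M$ messages in expectation for every port numbering of $G$. Run it with random ports. With probability at least $2/3$, it outputs a cover with at most $3\alpha bf$ sets; for an expected ratio, this is Markov's inequality. Call this event $A$.

Independently of the run, pick a uniform edge $\{s,e\}\in F$ in the first $b/2$ blocks, and a uniform edge $\{s',e'\}$ of a decoy $s'$ in the last $b/2$ blocks. There are $P/2$ and $fP/2$ choices, respectively. We bound four probabilities.
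\begin{enumerate}
\item The event that $A$ holds and the output contains a decoy of $e$ has probability at most $3\alpha bf\cdot g/(P/2)=6\alpha/a\le1/12$.
\item The decoy $s'$ is uniform among $baf^2/2$ decoys. So the event that $A$ holds and the output contains $s'$ has probability at most $6\alpha/(af)\le1/12$.
\item By Lemma~\ref{lem:hide}, $\{s,e\}$ is used with probability at most $12M/(fP)$.
\item The edge $\{s',e'\}$ is used with probability at most $2M/(fP)$.
\end{enumerate}
Cross the two edges to obtain $G'$. This is a valid instance, in which $e$ lies only in its own decoys and in $s'$. If $A$ holds and none of the four events occurs, the algorithm gives the same output on $G'$, and this output does not cover $e$. On every instance, the algorithm fails to output a cover with probability at most $1/3$. Hence
\[
\frac23-\frac16-\frac{14M}{fP}\le\frac13 ,
\]
which gives $M\ge fP/84=\Omega(\sqrt{nm\Delta/\alpha})$.
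\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Here crossing a few edges almost halves the optimum. Set $q=\lceil4/\eps\rceil$, $d=\lfloor\Delta/(2q)\rfloor\ge1$, and $b=\lfloor n/(2\Delta)\rfloor\ge1$.

A \emph{gadget} has core elements $e_{\sigma,i}$, filler elements $y_{\sigma,i}$, and sets $s_{\sigma,i}$, for $\sigma\in\{0,1\}$ and $1\le i\le d$. The set $s_{\sigma,i}$ contains $y_{\sigma,1},\dots,y_{\sigma,d}$ and all core elements of the gadget except $e_{\sigma,i}$. A \emph{block} consists of $q$ disjoint gadgets and one \emph{hub} set that contains all their filler elements. Let $G$ consist of $b$ disjoint blocks, with arbitrary ports. It has $4qdb\le n$ elements and fewer sets, and its maximum degree is $2qd\le\Delta$. Every cover of $G$ contains at least two sets of each gadget.

In each gadget, choose $i,j,\ell\in\{1,\dots,d\}$ independently and uniformly, and cross $\{s_{0,i},y_{0,j}\}$ with $\{s_{1,\ell},e_{0,i}\}$. Call the result $G'$. Now $s_{0,i}$ contains the whole core of its gadget. Together with the hubs, these sets show that $\OPT(G')\le(q+1)b$.

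Suppose that the algorithm sends at most $\eps bd^2/40$ messages on $G$ in expectation. Run it on $G$ and $G'$ with the same random bits. Let $B$ be the number of blocks in which the run on $G$ uses a crossed edge. Each edge is crossed with probability at most $1/d^2$, independently of that run. So $\E[B]\le\eps b/40$. In all other blocks the two runs agree. Whenever the output on $G$ is a cover, the output on $G'$ therefore has at least $2q(b-B)$ sets. Since $q\eps\ge4$,
\[
2qb\,(1-\eps/4)>(2-\eps)(q+1)b\ge(2-\eps)\,\OPT(G').
\]
As $\E[B]\le\eps b/4$, the algorithm cannot have expected ratio $2-\eps$. Suppose instead that it succeeds with probability $2/3$ on every instance. By Markov's inequality, $B\le\eps b/4$ with probability at least $9/10$. The output on $G'$ is then too large with probability at least $2/3-1/10>1/3$, a contradiction. Hence the algorithm sends more than $\eps bd^2/40=\Omega(\eps^3n\Delta)$ messages on $G$ in expectation.
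\end{proof}

\subsection{Extension to \textsc{DominatingSet}}

Theorems~\ref{thm:fast} and~\ref{thm:two} carry over by letting each node play both roles, as in Section~\ref{sec:ds}. Theorem~\ref{thm:lower} with $m=n$ carries over to graphs with $O(n)$ nodes and degrees at most $2\Delta$, provided that $\alpha\le\Delta/300$ in part~1. To see this, view $G$ as an ordinary graph and modify it as follows.

In part~1, use $a=\lceil144\alpha\rceil$, and add to each block one node adjacent to all its sets. The planted sets and the new nodes form a dominating set of size at most $2bf$. So the output has at most $6\alpha bf$ nodes with probability at least $2/3$. A node that is not a planted set dominates at most $g$ core elements. Extend the first of the four events to include the case that $e$ itself is in the output. All four estimates, and thus the conclusion, are unchanged.

In part~2, join each hub to all other sets of its block. The core of a gadget can be dominated only from within the gadget, and no single node of $G$ dominates all of it. In $G'$, the hub and one set per gadget dominate the block. The proof then applies as written. For $n=2\Delta$, it shows that every constant ratio below $2$ needs $\Omega(n^2)$ messages.

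\section{Conclusion and Future Work}

For $m=n\ge2\Delta$, the message complexity of \textsc{SetCover} in $KT_0$ falls from $\tilde\Theta(n\Delta)$ to $\tilde\Theta(n\sqrt\Delta)$ as a constant ratio passes $2$. It equals $\Theta(n\sqrt{\Delta/\alpha})$ for $c\log\Delta\le\alpha\le\Delta/\log^4\Delta$. We leave open the case of ratio exactly $2$ and the logarithmic factors outside this range. Our lower bounds do not apply when nodes know the identifiers of their neighbors, since crossing then changes their initial knowledge. It also remains open whether the awake complexity of \cite{JPP26} can be achieved with beeps alone.

\end{document}
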